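# Re-entrant Sparsity of Variational Bayesian LDA in the Long-Document Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) learning of latent Dirichlet allocation (LDA) can prune redundant topics. This effect has been described by thresholds in the Dirichlet hyperparameters $\alpha$ (documents) and $\eta$ (topics). We determine how far that description can be sharpened, for global minimizers of the free energy, when the document length grows and all other sizes are fixed. For every true distribution, moving $\alpha$ away from $1/2$ reduces the effective number of topics by at most the factor $\max\{2\eta,1/(2\eta)\}$. This factor is optimal for every $\eta$. For $\eta>1/2$, we construct truths whose solution alternates, as often as we like, between the true number of topics and almost $2\eta$ times as many. For MAP estimation with $\alpha,\eta>1$, the ratio is unbounded. For every $\eta\ne1/2$, the number of surplus topics can follow any locally constant function on a compact set of $\alpha$ lying on the same side of $1/2$ as $\eta$. Hence the values of $\alpha$ that give the true number of topics form an interval for all truths if and only if $\eta=1/2$. Our examples use truths with zero word probabilities.

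## 1 Introduction

LDA [2] is often fitted with more topics than necessary, in the expectation that the prior will remove the excess. For finite mixtures, this expectation is supported by a threshold in the Dirichlet hyperparameter, both for the posterior [3] and for VB learning [4]. Wang and Yang [5] and Pham, Le and Ho [6] recently gave sharp results for VB learning of exponential-family mixtures. There a single threshold separates the emptying of redundant components from their merging.

Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [1] derived thresholds for LDA under VB learning, two partially Bayesian methods, and MAP estimation. Let $L$ be the vocabulary size, and let $M^{*(h)}$ be the number of documents containing the $h$-th true topic. For $\eta>1/2$ and long documents, they classify the VB solution as

$$
\text{sparse if }\ \alpha<\frac12+\frac{L-1}{2\max_hM^{*(h)}},\qquad \text{dense if }\ \alpha>\frac12+\frac{L\eta-1/2}{\min_hM^{*(h)}}. \tag{1}
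$$

Related work treats VB phase transitions in nonnegative matrix factorization [7], the Bayesian generalization error of LDA [8], and the accuracy of its mean-field approximation [9]. To our knowledge, it has remained open whether bounds such as (1) can be improved to an exact threshold for recovering the number of topics.

We show that they cannot, and we identify what holds instead. The argument of [1] compares the true factorization with those obtained by splitting a topic in two. However, the same distribution can have very different factorizations. At $\alpha=1/2$, a topic adds $\frac{L-1}{2}\log N$ to the free energy if it uses every word, and $(L-1)\eta\log N$ if it uses one word, where $N$ is the document length. Many cheap topics can therefore compete with a few expensive ones.

The ratio of these two prices bounds the failure of monotonicity in $\alpha$ (Theorem 1), and the bound is tight (Theorems 2 and 3). For $\eta\neq1/2$, the winner can change arbitrarily often as $\alpha$ varies (Theorems 2 and 4). We also find that, among hyperparameters $\alpha,\eta>1$, VB and MAP are ordered for all truths only when $\alpha=\eta$ (Corollary 2).

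## 2 Formulation

### 2.1 Model

We observe $M$ independent documents, each with $N$ words from a vocabulary of size $L\ge2$. The counts $(w_{lm})_l$ of document $m$ are multinomial with probabilities $(U_{lm})_l$. We call the column-stochastic matrix $U$ the *truth*. Its support is $\mathcal S$, and its nonnegative rank $H^*$ is the true number of topics.

LDA with $H\ge H^*$ topics models $U$ as $B\Theta^\top$. The rows of $\Theta\in\mathbb R^{M\times H}$ have symmetric Dirichlet($\alpha$) priors, and the columns of $B\in\mathbb R^{L\times H}$ have symmetric Dirichlet($\eta$) priors. Throughout, $N\to\infty$ with $U,H,\alpha,\eta$ fixed. This is the first asymptotic limit of [1]. We write "w.h.p." for "with probability tending to one".

### 2.2 Learning Methods

VB learning minimizes the free energy over distributions in which the topic assignments are independent of $(\Theta,B)$. In the terminology of [1], PBA learning point-estimates $B$, PBB learning point-estimates $\Theta$, and MAP estimation point-estimates both. The methods enter our analysis through the following constants.

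| Method | Range | $a$ | $b$ | $s$ | $\tau$ |
|---|---|---|---|---|---|
| VB | $\alpha,\eta>0$ | $\alpha-\frac12$ | $\eta-\frac12$ | $\frac{L-1}2$ | $\eta$ |
| PBA | $\alpha>0,\ \eta>1$ | $\alpha-\frac12$ | $\eta-1$ | $0$ | $\eta-1$ |
| PBB | $\alpha>1,\ \eta>0$ | $\alpha-1$ | $\eta-\frac12$ | $\frac{L-1}2$ | $\eta$ |
| MAP | $\alpha,\eta>1$ | $\alpha-1$ | $\eta-1$ | $0$ | $\eta-1$ |

At an optimum, the assignments are mutually independent, and equal words in a document have equal responsibilities. They are therefore described by an *allocation*: an array $x_{lmh}\ge0$ of expected counts with $\sum_hx_{lmh}=w_{lm}$. Its marginals are

$$
k_{lh}=\sum_mx_{lmh},\qquad n_{mh}=\sum_lx_{lmh},\qquad n_h=\sum_{l,m}x_{lmh}.
$$

Let $F(x)$ be the free energy after optimization over the parameter factors. The *solution* $\hat x$ is any measurable global minimizer of $F$.

### 2.3 Number of Topics

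The *effective number of topics* of the solution is

$$
\widehat H=\sum_{h=1}^H\frac{\log(1+n_h)}{\log N}.
$$

The summands are the occupancy exponents used for mixtures in [6]. We say that the solution *keeps exactly $K$ topics* if the $K$ largest topics satisfy $N/n_h=O_p(1)$ and all others satisfy $n_h=O_p(1)$. This implies $\widehat H=K+o_p(1)$. Our general bounds concern $\widehat H$, and our examples have the stronger property.

## 3 Theoretical Analysis

All proofs are given in the appendices.

### 3.1 Free Energy and Rectangle Covers

Put $d(p\|q)=p\log(p/q)-p+q$ and $\bar x_{lmh}=k_{lh}n_{mh}/n_h$, with $0/0=0$. Define

$$
\Delta(x)=\sum_{l,m,h}d(x_{lmh}\|\bar x_{lmh})\ge0,
$$

$$
P_h(x)=(s+Lb)\log(1+n_h)-b\sum_l\log(1+k_{lh})-a\sum_m\log(1+n_{mh}).
$$

Write $P=\sum_hP_h$ and $G=\Delta+P$. Our first lemma is a uniform form of the Stirling expansion used in [1, 4].

**Lemma 1** *We have $F(x)=C_N+G(x)+O(1)$, where $C_N$ does not depend on $x$ and the error is uniform in $N$, $w$ and $x$.*

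A *rectangle* is a nonempty set $I\times J\subseteq\mathcal S$. Its *cost* is

$$
c(I\times J)=s+b(L-|I|)-a|J|.
$$

A *cover* is a list of rectangles with union $\mathcal S$, and its cost is the sum of their costs. A *factorization* expresses $U$ as a sum of nonnegative rank-one matrices. Their supports form a cover, whose cost is the cost of the factorization. Zero terms, when allowed, are ignored. "Optimal" means of least cost. Covers are a classical tool for bounding the nonnegative rank [10].

**Lemma 2** *The solution has the following properties.*

1. *If a factorization with at most $H$ terms has cost $\lambda$, then $G(\hat x)\le\lambda\log N+O_p(1)$.*
2. *$\Delta(\hat x)=o_p(\log N)$.*
3. *For some constant $\delta>0$, w.h.p. there is a factorization $U=\sum_{h=1}^HT^0_h$, with zero terms allowed, such that $\bar x_{lmh}\ge\delta N$ on the support of $T_h^0$.*

**Lemma 3** *Assume that every rectangle has positive cost, and that one of the following holds.*

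1. *Every optimal cover has $K$ members, and some optimal cover comes from a factorization.*
2. *The method is VB, $a,b\le0$, and every optimal factorization has $K$ terms.*

*Then, for every $H\ge K$, the solution keeps exactly $K$ topics.*

Our examples are built from *patterns*. A pattern is a nonnegative matrix $A$ without zero rows or columns, together with word weights $\ell_u\ge0$ summing to one and document weights $\mu_d\ge0$. Its *expansion* $U^{(\omega)}$ repeats row $u$ exactly $\max\{1,\lceil\omega\ell_u\rceil\}$ times, repeats column $d$ exactly $\max\{1,\lceil\omega\mu_d\rceil\}$ times, and normalizes the columns.

Expansion preserves rank and nonnegative rank. As $\omega\to\infty$, we have $M/L\to\sum_d\mu_d$. The cost of an expanded rectangle of $A$, divided by $\omega$, tends to

$$
\bar c(I\times J)=\tau-b\,\ell(I)-a\,\mu(J).
$$

**Lemma 4** *Fix a method, $\eta$, and a compact set $\mathcal A$ of values of $\alpha$. Assume that, on $\mathcal A$, every rectangle of $A$ satisfies*

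$$
\tau-\max(b,0)\,\ell(I)-\max(a,0)\,\mu(J)>0. \tag{2}
$$

*Let $\mathcal C$ be a family of $K$-member covers of $A$ containing every $\bar c$-optimal cover for every $\alpha\in\mathcal A$. Then, for large $\omega$ and all $\alpha\in\mathcal A$, every rectangle of $U^{(\omega)}$ has positive cost, every optimal cover has $K$ members, and some optimal cover is an expansion of a member of $\mathcal C$. The same holds with factorizations in place of covers.*

### 3.2 Bounds for Every Truth

Let $\eta_-=\min(\eta,\frac12)$, $\eta_+=\max(\eta,\frac12)$, and

$$
\rho=\frac{\eta_+}{\eta_-}=\max\Big\{2\eta,\frac1{2\eta}\Big\}.
$$

**Theorem 1** *Consider VB or PBB learning, with any truth and any $H\ge H^*$.*

1. *Let $\alpha,\alpha'$ have constants $a,a'$ with $0\le a/a'<1$. For the same $\eta$,*
$$\widehat H(\alpha)\le\rho\,\widehat H(\alpha')+o_p(1).$$
2. *We have $\widehat H\ge H^*-o_p(1)$. If $\epsilon=|a|M/(L-1)<\eta_-$, then*
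$$\widehat H\le\frac{\eta_++\epsilon}{\eta_--\epsilon}\,H^*+o_p(1).$$

In particular, the VB solution at $\alpha=1/2$ is within the factor $\rho$ of the sparsest solution obtainable with any fixed $\alpha$.

An exact threshold does exist for the coarser question of whether $\widehat H$ stays bounded as $H$ increases.

**Proposition 1** *For any of the four methods, let $a_c=\min_{I\times J\subseteq\mathcal S}\{s+b(L-|I|)\}/|J|$. If $a<a_c$, then $\widehat H\le C+o_p(1)$. If $a>a_c$, then $\widehat H\ge H-C-o_p(1)$. Here $C$ does not depend on $H$.*

All of the following examples lie below this threshold.

### 3.3 Tightness and Re-entrance

**Theorem 2** *Fix a method and $\eta$ with $b>0$. Let $\mathcal A_0,\mathcal A_1$ be disjoint compact sets of values of $\alpha$ with $a>0$. Let $\epsilon>0$ and $r\ge1$, with $r<2\eta$ in the case of VB or PBB learning. There are a truth with $M\le\epsilon L$ and $\operatorname{rank}U=H^*$, and an integer $K>rH^*$, such that for every $H\ge K$ the solution keeps*

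- *exactly $H^*$ topics for each $\alpha\in\mathcal A_0$, and*
- *exactly $K$ topics for each $\alpha\in\mathcal A_1$.*

The two sets can interlace arbitrarily often. With $H=K$, the solution then alternates between pruning every redundant topic and pruning none.

**Theorem 3** *Consider VB learning with $\eta<1/2$. Let $0<\alpha'<\alpha\le1/2$, $1\le r<1/(2\eta)$ and $\epsilon>0$. There are a truth with $M\le\epsilon L$ and an integer $K>rH^*$ such that, for every $H\ge K$, the solution keeps exactly $H^*$ topics at $\alpha'$ and exactly $K$ topics at $\alpha$. Each true topic has a word of its own, and each document is drawn from a single topic.*

Thus $\rho$ cannot be lowered in part 1 of Theorem 1 for VB learning, nor in the limit $\epsilon\to0$ of part 2. If we give up the optimal ratio, we can prescribe the number of surplus topics exactly.

**Theorem 4** *Fix finitely many pairs (method, $\eta$), all with $b>0$ or all with $b<0$. Let $\Omega\subset(0,\infty)$ be compact, let $f:\Omega\to\{0,1,2,\dots\}$ be locally constant, and let $\epsilon>0$. There is a truth with $M\le\epsilon L$ and $\operatorname{rank}U=H^*$ with the following property. For each pair, each admissible $\alpha$ with $a/b\in\Omega$, and each $H\ge H^*+\max f$, the solution keeps exactly $H^*+f(a/b)$ topics.*

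**Corollary 1** *For VB learning, the set $\{\alpha:\widehat H=H^*+o_p(1)\}$ is an interval for every truth and every $H\ge H^*$ if and only if $\eta=1/2$.*

For small $\epsilon$ and large $L$, all our VB examples lie in the region that Corollary 1 of [1] classifies as sparse. For $\eta>1/2$, this follows from (1) and $M^{*(h)}\le\epsilon L$. For $1/(2L)<\eta<1/2$, that region contains every $\alpha\le1/2$. Sparsity in that classification therefore cannot be strengthened to $\widehat H=H^*+o_p(1)$.

### 3.4 Comparison with MAP Estimation

**Corollary 2** *Let $\alpha,\eta>1$. If $\alpha=\eta$, then $\widehat H^{\rm VB}\le\widehat H^{\rm MAP}+o_p(1)$ for every truth. If $\alpha\ne\eta$, then for any integers $i,j\ge0$ there is a truth for which VB keeps exactly $H^*+i$ topics and MAP keeps exactly $H^*+j$ topics, whenever $H\ge H^*+\max(i,j)$.*

## 4 Conclusion

In the long-document limit, the effective number of VB topics is monotone on each side of $\alpha=1/2$ up to the factor $\max\{2\eta,1/(2\eta)\}$, and no smaller factor works. Unless $\eta=1/2$, no threshold in $\alpha$ characterizes recovery of the true number of topics for all truths, even if it may depend on the truth.

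These are worst-case results about global minimizers. Our examples have exact zeros and repeated rows and columns, and we do not estimate the document length at which the effects appear. We leave open whether re-entrance occurs for strictly positive truths, or when $\alpha$ and $\eta$ lie on opposite sides of $1/2$. For $\eta<1/2$, the optimal factor and repeated alternation are obtained from different examples.

## A Proof of Lemma 1

We omit terms that do not depend on $x$. The assignment entropy contributes $\sum x_{lmh}\log x_{lmh}$. Optimized Dirichlet factors for $\Theta$ and $B$ contribute, respectively,

$$
-\sum_{m,h}\log\Gamma(n_{mh}+\alpha),\qquad \sum_h\Big\{\log\Gamma(n_h+L\eta)-\sum_l\log\Gamma(k_{lh}+\eta)\Big\}.
$$

With $\phi(v)=v\log v$, optimized point estimates contribute instead

$$
-\sum_{m,h}\phi(n_{mh}+a),\qquad \sum_h\Big\{\phi(n_h+Lb)-\sum_l\phi(k_{lh}+b)\Big\}.
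$$

For fixed $\gamma>0$ and uniformly in $v\ge0$,

$$
\log\Gamma(v+\gamma)=\phi(v)-v+(\gamma-\tfrac12)\log(1+v)+O(1),
$$
$$
\phi(v+\gamma)=\phi(v)+\gamma\log(1+v)+O(1).
$$

The linear terms cancel or are constant. The $\phi$ terms and the entropy add up to $\sum x\log(x/\bar x)$, which equals $\Delta$ because $\sum\bar x=\sum x$. The logarithmic terms add up to $P$, where for a Dirichlet factor on $B$ we use $L\eta-\frac12=s+Lb$. □

## B Proof of Lemma 2

Let $\mathcal H(V,V')=\sum_{l,m}(\sqrt{V_{lm}}-\sqrt{V'_{lm}})^2$. For $\nu\ge2$, let $\mathcal T_\nu$ be the set of tuples $T=(T_1,\dots,T_H)$ of nonnegative matrices of rank at most one with $\mathcal H(\sum_hT_h,U)\le1/\nu$. It is compact and nonempty. The formula for $P$ applies to any nonnegative array, so we can define

$$
\psi(\nu)=\min_{T\in\mathcal T_\nu}P(\nu T).
$$

**Part 1.** Take a minimizer $T\in\mathcal T_N$ and let $V=\sum_hT_h$. Set $x_{lmh}=w_{lm}(T_h)_{lm}/V_{lm}$ on $\mathcal S$, and $x_{lmh}=0$ elsewhere. On $\mathcal S$, both $w_{lm}$ and $NV_{lm}$ equal $NU_{lm}+O_p(\sqrt N)$. Off $\mathcal S$, we have $w_{lm}=0$ and $NV_{lm}\le1$.

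For each $h$, the matrix $\bar x_{\cdot\cdot h}$ minimizes $\sum_{l,m}d(x_{lmh}\|\cdot)$ over nonnegative matrices of rank at most one. Hence

$$
\Delta(x)\le\sum_{l,m,h}d\big(x_{lmh}\|N(T_h)_{lm}\big)=\sum_{l,m}d(w_{lm}\|NV_{lm})=O_p(1).
$$

The entries of $x$ and $NT$ agree w.h.p. within a factor of two on $\mathcal S$, and differ by at most one elsewhere. Thus $P(x)=P(NT)+O_p(1)$, and Lemma 1 gives

$$
G(\hat x)\le\psi(N)+O_p(1). \tag{3}
$$

A fixed factorization $T$ of cost $\lambda$ has $P(NT)=\lambda\log N+O(1)$, which proves part 1.

**Part 2.** The real exponential field is o-minimal [11]. By the monotonicity theorem [12, Ch. 3], a bounded function on $[2,\infty)$ that is first-order definable from $+,\times,<,\exp$ and real constants therefore has a limit at infinity. The function $\psi(\nu)/\log\nu$ is bounded and definable, so it converges.

Since $|P|=O(\log N)$, Eq. (3) gives $\Delta(\hat x)=O_p(\log N)$. Put $T=\bar x/N$ at the solution. The log-sum inequality and $d(p\|q)\ge(\sqrt p-\sqrt q)^2$ give $N\mathcal H(w/N,\sum_hT_h)\le\Delta(\hat x)$. Also $N\mathcal H(w/N,U)=O_p(1)$. Consequently, w.h.p.,

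$$
T\in\mathcal T_\nu\quad\text{for }\ \nu=N/\log^2N. \tag{4}
$$

The arrays $\hat x$ and $NT$ have the same marginals, so $P(\hat x)=P(NT)\ge\psi(\nu)-O(\log\log N)$. By (3),

$$
\Delta(\hat x)\le\psi(N)-\psi(\nu)+O_p(\log\log N)=o_p(\log N).
$$

**Part 3.** We claim that, for some $\delta>0$, every $T\in\mathcal T_{1/\delta}$ admits a factorization $T^0$ of $U$ with $T_h\ge\delta$ on the support of $T_h^0$ for each $h$. Otherwise, take counterexamples with $\delta\to0$. A subsequence converges to a factorization of $U$, and that limit is a valid $T^0$ for all sufficiently late terms. This is a contradiction. Eq. (4) now proves part 3. □

## C Proofs of Lemma 3 and Proposition 1

### C.1 Lower Bound for One Topic

Choose $\delta\in(0,1)$ such that w.h.p. $w_{lm}\ge H\delta N$ on $\mathcal S$. At the solution, put $\Lambda=\Delta+L+M/\delta$. By Lemma 2, $\Lambda\le\log N$ w.h.p.

For a topic with $n_h>\Lambda^3$ and for $v\in[\Lambda^2,n_h/\Lambda]$, define

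$$
I(v)=\{l:k_{lh}\ge\Lambda n_h/v\},\qquad J(v)=\{m:n_{mh}\ge v\}.
$$

Both cutoffs are at most $n_h/\Lambda$, which is at most each of $n_h/L$, $n_h/M$ and $\delta N$. Thus $I(v)\times J(v)$ is nonempty and contains every $(l,m)$ with $x_{lmh}\ge\delta N$.

On this set, $\bar x_{lmh}\ge\Lambda>\Delta$. Off $\mathcal S$, we have $x_{lmh}=0$ and hence $\bar x_{lmh}=d(0\|\bar x_{lmh})\le\Delta$. Therefore $I(v)\times J(v)$ is a rectangle.

Under the measure $dv/v$, the whole interval, the set $\{v:l\in I(v)\}$ and the set $\{v:m\in J(v)\}$ have measures $\log(1+n_h)$, $\log(1+k_{lh})$ and $\log(1+n_{mh})$, each up to $O(\log\Lambda)$. Let $R_h$ be the cheapest of the rectangles $I(v)\times J(v)$. Then

$$
P_h=\int c\big(I(v)\times J(v)\big)\frac{dv}v+O(\log\Lambda)\ge c(R_h)\log(1+n_h)-O(\log\Lambda). \tag{5}
$$

If $n_h\le\Lambda^3$, both $P_h$ and $\log(1+n_h)$ are $O(\log\Lambda)$. Writing $c_{\min}$ for the least cost of a rectangle, we conclude that every topic satisfies

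$$
P_h\ge c_{\min}\log(1+n_h)-O(\log\Lambda). \tag{6}
$$

No assumption on the signs of the costs has been used.

### C.2 Proof of Lemma 3

Let $\lambda$ be the optimal cost, of covers in case 1 and of factorizations in case 2. Lemma 2 gives $G(\hat x)\le\lambda\log N+O_p(1)$.

In case 1, call $h$ *large* if $n_h\ge\delta N$. Every entry of $\mathcal S$ has $x_{lmh}\ge\delta N$ for some $h$, so the rectangles $R_h$ of the large topics form a cover. By (5) and (6),

$$
G(\hat x)\ge\Delta-O(\log(2+\Delta))+\sum_{h\text{ large}}c(R_h)\log N+c_{\min}\sum_{h\text{ not large}}\log(1+n_h). \tag{7}
$$

In case 2, take $T^0$ from Lemma 2. Call $h$ large if $T^0_h\ne0$, and let $R_h$ be its support. Then $n_h$ and the marginals belonging to $R_h$ are of order $N$. The remaining terms of $P_h$ are nonnegative because $a,b\le0$. Hence $P_h\ge c(R_h)\log N-O(1)$. Applying (6) to the other topics gives (7) again.

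The sum $\sum_{h\text{ large}}c(R_h)$ is at least $\lambda$ and takes finitely many values. The first two terms on the right of (7) have a sum bounded below. Comparison with the upper bound shows that w.h.p. the large topics form an optimal cover or factorization, so there are $K$ of them. Since $c_{\min}>0$, it also shows that the other topics have $n_h=O_p(1)$. □

### C.3 Proof of Proposition 1

By (6) and Lemma 2, $c_{\min}\widehat H\le\lambda+o_p(1)$ for the cost $\lambda$ of any factorization with at most $H$ terms. If $a<a_c$, then $c_{\min}>0$, and we use a factorization with $H^*$ terms.

If $a>a_c$, then $c_{\min}<0$. Taking $C\ge M$, we may assume $H>M$. Use $H-M$ small positive multiples of the indicator of a cheapest rectangle, and factor the remainder column by column. This gives $\lambda\le Hc_{\min}+C'$ with $C'$ independent of $H$. Dividing by $c_{\min}$ finishes the proof. □

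## D Proof of Lemma 4

Each rectangle of $U^{(\omega)}$ lies in an expanded rectangle $I'\times J'$. By (2), for large $\omega$ the cost formula is at least a positive constant times $\omega$ for all $I\subseteq I'$ and $J\subseteq J'$. This includes pairs with an empty side.

Take an optimal cover of $U^{(\omega)}$. Choose one copy of each row and column of $A$ uniformly at random. Restrict each member of the cover to these copies and expand it again. The resulting pairs cover the support. Since $c$ is affine in $(|I|,|J|)$, their expected total cost is the optimal cost.

No outcome can cost less than the optimum. An outcome containing a pair with an empty side costs strictly more, because that pair can be deleted. Hence every outcome is an optimal expanded cover with as many members as the original. Restriction and expansion also map factorizations to factorizations, so the same argument applies to them.

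Finally, positivity bounds the number of members of an optimal cover or factorization, uniformly in $\omega$ and $\alpha$. Only finitely many lists of rectangles of $A$ are therefore relevant. By compactness of $\mathcal A$, those outside $\mathcal C$ miss the $\bar c$-optimum by a uniform positive margin. Since $c/\omega\to\bar c$ uniformly, their expansions are not optimal for large $\omega$. □

## E Proof of Theorem 1

Define

$$
Z_h=\sum_l\log\frac{1+n_h}{1+k_{lh}},\qquad \Phi=\sum_h\{s\log(1+n_h)+bZ_h\},\qquad Y=\sum_{m,h}\log(1+n_{mh}).
$$

Then $P=\Phi-aY$. Since $\prod_l(1+k_{lh})\ge1+n_h$, we have $0\le Z_h\le(L-1)\log(1+n_h)$. Therefore

$$
\eta_-\widehat H\le\frac{\Phi}{(L-1)\log N}\le\eta_+\widehat H. \tag{8}
$$

**Part 1.** We use the standard exchange argument for penalized minimization. Let $\Phi,Y$ and $\Phi',Y'$ belong to the solutions at $\alpha$ and $\alpha'$. Each solution is a competitor for the other. Both have $\Delta=o_p(\log N)$ by Lemma 2, so

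$$
\Phi-aY\le\Phi'-aY'+o_p(\log N),\qquad \Phi'-a'Y'\le\Phi-a'Y+o_p(\log N).
$$

Adding $a/a'$ times the second inequality to the first gives $(1-a/a')(\Phi-\Phi')\le o_p(\log N)$. Now apply (8).

**Part 2.** The factorization in part 3 of Lemma 2 has at least $H^*$ nonzero terms, which gives the lower bound. For the upper bound, (8) and $Y\le M\widehat H\log N$ give

$$
G(\hat x)\ge(L-1)(\eta_--\epsilon)\widehat H\log N.
$$

Every rectangle costs at most $(L-1)(\eta_++\epsilon)$. Apply part 1 of Lemma 2 to a factorization with $H^*$ terms. □

## F Proof of Theorem 2

We view the support of a pattern as a bipartite graph between words and documents. The *star* of a vertex is the set of its edges. We build a graph with two covers of different sizes and equal cost, and then perturb their cost difference by a prescribed function.

Divide all costs by $b$, so that a rectangle costs

$$
\sigma-\ell(I)-t\,\mu(J),\qquad \sigma=\tau/b\ge1,\quad t=a/b>0.
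$$

Here $\sigma=2\eta/(2\eta-1)$ for VB and PBB, and $\sigma=1$ for PBA and MAP. Choose integers $Q>Q'\ge2$ with $Q/Q'>r$ and $\sigma(1-Q'/Q)<1$. The assumption on $r$ makes this possible. After multiplying both integers by a large factor, we have

$$
\gamma_0:=\frac{\sigma(1-Q'/Q)}{Q-1}<\frac1Q. \tag{9}
$$

### F.1 Construction

**Base graph.** Let $p>Q$ be a prime. The base words are the pairs $(i,u)\in\{1,\dots,Q'\}\times\mathbb F_p$. The base documents are the pairs $(j,v)\in\{1,\dots,Q\}\times\mathbb F_p$. They have weight zero and are adjacent when $u+v=ij$. We call the first coordinate the *color*.

Each base vertex has exactly one neighbor of each color on the other side. Two distinct base words have at most one common base neighbor, because it must satisfy $u-u'=(i-i')j$. Hence the base edges of any rectangle lie in a single star of the base graph.

**Markers.** We add the following vertices, called markers.

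- For each color $j\le Q$, a *bulk word* of weight $\gamma$, adjacent to all base documents of color other than $j$.
- Finitely many *D-units*, each with its own parameters $\ell,\mu\ge0$. A D-unit has two words of weight $\ell$, adjacent to the base documents of odd and of even color, respectively. It also has one document of weight $\mu$, adjacent to all base words.
- Finitely many *W-units*, each with its own parameters $\ell,\mu\ge0$. A W-unit has one word of weight $\ell$, adjacent to all base documents. It also has two documents of weight $\mu$, adjacent to the base words of odd and of even color, respectively.
- A *padding word*, which carries the remaining word weight.

Every marker word except the padding word is adjacent to every marker document outside its own unit. Finally, each marker receives a new *private* neighbor of degree one and weight zero. The number $n_0$ of markers will not depend on $p$.

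**Entries.** Set $A=1$ on all edges, except for a large value on the base edges joining $(i,u)$ to $(i,i^2-u)$. These edges match all base words to distinct documents, so the base block has rank $pQ'$. Pivoting on the private edges clears the marker rows and columns. Hence

$$
\operatorname{rank}A=n_0+pQ'. \tag{10}
$$

### F.2 Choice of the Weights

Consider a rectangle containing the whole base star of a document. It can include $Q-1$ bulk words and all W-unit words, but no W-unit document. From each D-unit it can include the word of the matching parity or the document, but not both. Its least possible cost is therefore

$$
c_D=\sigma-(Q-1)\gamma-\sum_{\text{D-units}}\max(\ell,t\mu)-\sum_{\text{W-units}}\ell.
$$

A rectangle containing the whole base star of a word can include no bulk word and no D-unit word. In the same way, its least possible cost is

$$
c_W=\sigma-\sum_{\text{D-units}}t\mu-\sum_{\text{W-units}}\max(\ell,t\mu).
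$$

Covering the base graph by document stars costs $pQc_D$, and covering it by word stars costs $pQ'c_W$. By (9), the function $g(t)=Qc_D-Q'c_W$ equals

$$
-Q(Q-1)(\gamma-\gamma_0)+\sum_{\text{D-units}}\{Q't\mu-Q\max(\ell,t\mu)\}+\sum_{\text{W-units}}\{Q'\max(\ell,t\mu)-Q\ell\}.
$$

Every continuous piecewise linear function on $(0,\infty)$ with finitely many breakpoints has this form. Indeed, a D-unit gives any downward change of slope at any point $\ell/\mu$, and a W-unit gives any upward change. With $\ell=0$, they give arbitrary negative and positive linear terms. The choice of $\gamma-\gamma_0$ sets the constant.

Choose such a function that is positive at the values of $t$ arising from $\mathcal A_0$ and negative at those arising from $\mathcal A_1$. Multiply $\gamma-\gamma_0$ and all unit weights by a small $\xi>0$. This preserves the sign of $g$.

For small $\xi$, the bulk and padding weights are positive by (9), and the total document weight is below $\epsilon/2$. The padding edge costs $\sigma-1+Q\gamma_0+O(\xi)$. Every other rectangle costs at least $\sigma-Q\gamma_0-O(\xi)$. Thus (2) holds.

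### F.3 Optimal Covers

Put $\kappa=\min(c_D/Q',c_W/Q)$. We claim that a rectangle with $k$ base edges costs at least $\kappa k$, with equality only if these edges form a whole base star of the cheaper kind.

For whole stars this follows from the definition of $\kappa$, and for $k=0$ it follows from positivity. For the remaining rectangles, first set $\xi=0$, so that $\kappa=\sigma/Q$.

1. If the rectangle has one base document and $k<Q'$ base words, it costs at least $\sigma-(Q-1)\gamma_0=\kappa Q'>\kappa k$.
2. If it has one base word and $k<Q$ base documents, these documents have distinct colors and exclude $k$ bulk words. By (9), it costs at least
$$\sigma-(Q-k)\gamma_0=\kappa k+(Q-k)(\sigma/Q-\gamma_0)>\kappa k.$$

These margins, and the $O(\xi)$ perturbations of the costs, do not depend on $p$. The claim follows for small $\xi$, uniformly on $\mathcal A_0\cup\mathcal A_1$.

A rectangle containing a private edge lies in the star of its marker. It contains no base edge and no other private edge, and it costs at least as much as that whole star. Every cover therefore costs at least the total cost of the $n_0$ marker stars plus $\kappa pQQ'$.

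The marker stars cover all non-base edges, so this bound is attained. Equality forces exactly one rectangle for each private edge, exactly one for each base star of the cheaper kind, and no others. Hence all $\bar c$-optimal covers have $n_0+pQ'$ members on $\mathcal A_0$, and $n_0+pQ$ members on $\mathcal A_1$.

### F.4 Realization by a Factorization

Apply Lemma 4 to $\mathcal A_0$ and to $\mathcal A_1$, with a common large $\omega$. Some optimal cover of $U^{(\omega)}$ is an expansion of a cover of the form just described. Its marker rectangles are whole stars, because enlarging a rectangle lowers $c$ when $a,b>0$.

Every such cover comes from a factorization. For the rectangle $I\times J$ of a base document $d$, take the outer product of two vectors supported on $I$ and $J$. The first equals $A_{ud}$ at base words $u$ and $\zeta$ at the other words. The second equals $1$ at $d$ and $\zeta$ at the other documents. Word stars are treated symmetrically.

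The sum of these matrices equals $A$ on base edges and is $O(\zeta)$ elsewhere. For small $\zeta>0$, the remainder is positive on every non-base edge. Divide each remaining entry equally among the marker stars containing it. Each marker star lies in one row or column, so it gives a rank-one term.

In particular, (10) gives $H^*=\operatorname{rank}A=n_0+pQ'$. Put $K=n_0+pQ$. Then $K/H^*>r$ for large $p$, and Lemma 3 finishes the proof. □

## G Proof of Theorem 3

Let $y$ be large, and let $k$ be the largest integer less than $(y-1)|b|/\eta$. The pattern has $y$ documents of weight $\mu$, each with a private word of weight zero. It also has $k$ common words of weight $1/k$. Their $ky$ entries are positive and algebraically independent over $\mathbb Q$.

Then $H^*=y$, and the columns serve as true topics with the stated properties. Condition (2) holds because $a,b\le0$.

Consider a factorization with $K'$ terms, whose $h$-th term contains $i_h$ common words and $j_h$ documents. Its cost is

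$$
\lambda=K'\eta+\frac{|b|}k\sum_hi_h+|a|\mu\sum_hj_h.
$$

The private words force at least $y$ terms with $j_h=1$. When $i_h\ge1$, the common-word part of term $h$ is determined by $i_h+j_h-1$ real numbers. Counting transcendence degree, as is done for generic polygons in [13], gives

$$
\sum_h(i_h+j_h-1)\ge ky. \tag{11}
$$

It follows that

$$
\lambda\ge|b|y+\sum_hg(j_h),\qquad g(j)=\eta+|a|\mu j-\frac{|b|(j-1)}k. \tag{12}
$$

Put $\delta_0=|b|(y-1)/k-\eta>0$, so that $g(y)=|a|\mu y-\delta_0$. Fix $\beta$ with $\frac12-\alpha<\beta<\frac12-\alpha'$, and set $\mu y=\delta_0/\beta$.

**At $\alpha'$.** Here $g(y)>0$ and $g(1)>0$, so $g>0$ on $[1,y]$. By (12), $\lambda\ge|b|y+yg(1)$, strictly if $K'>y$. The factorization into columns attains this bound. All optimal factorizations therefore have $y$ terms.

**At $\alpha$.** Here $g(y)<0<g(1)$, so $g$ is decreasing and $|b|/k>|a|\mu$. The factorization into the $y+k$ rows has cost

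$$
\lambda^*=|b|y+yg(1)+kg(y).
$$

If $K'<y+k$, then (12) gives $\lambda\ge|b|y+yg(1)+(K'-y)g(y)>\lambda^*$. If $K'>y+k$, we use (11) and $\sum_hi_h\ge k$ to obtain

$$
\lambda\ge K'\eta+\Big(\frac{|b|}k-|a|\mu\Big)k+|a|\mu(ky+K').
$$

The right side equals $\lambda^*$ at $K'=y+k$ and is strictly increasing in $K'$. All optimal factorizations therefore have $K=y+k$ terms.

As $y\to\infty$, we have $K/y\to1+|b|/\eta=1/(2\eta)$, and the total document weight $\delta_0/\beta$ tends to zero. Lemma 4 and case 2 of Lemma 3 finish the proof. □

## H Proof of Theorem 4

Put $t=a/b$. On $\Omega$, write $f$ as a sum of $k\ge1$ indicators of intervals $(t^-,t^+)$ with endpoints in $(0,\infty)\setminus\Omega$. This is possible because its level sets are finitely many disjoint compact sets. Choose $C$ so that

$$
C|b|\,|t-t_0|\ge3\tau \tag{13}
$$

for all $t\in\Omega$, all endpoints $t_0$, and all listed pairs. Let $q$ be a large prime. Constants in $O(\cdot)$ below do not depend on $q$ or on $t\in\Omega$.

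### H.1 A Switch

The projective plane of order $q$ has $n=q^2+q+1$ points and $n$ lines. Its incidence graph is $(q+1)$-regular and has no four-cycle. We first recall a standard estimate: an independent set meeting both sides has at most $n-q/2$ vertices.

Suppose that it has $i$ points and $j$ lines. By duality, assume $1\le j\le i$. Two lines meet in one point, so by the Cauchy–Schwarz inequality the $j$ lines contain at least $j(q+1)^2/(q+j)$ points. Thus

$$
n-i-j\ge\frac{j(n-j)}{q+j}\ge\frac{n-j}{q+1}.
$$

In particular $j\le n/2$, and the right side is at least $q/2$.

A *switch with threshold $t_0$* is this graph with one vertex deleted, where points are words and lines are documents. Its sides have sizes $n$ and $n-1$, and it has $E=(n-1)(q+1)$ edges. Give each word weight $Ct_0/E$ and each document weight $C/E$.

Every rectangle lies in a star and costs $\tau+O(q^{-2})$. There are two *pure* covers, consisting of all word stars or of all document stars. The cost of the first minus that of the second is

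$$
\pm\tau+Cb(t_0-t)+O(1/q).
$$

By (13), they differ by at least $\tau$, and the word cover is cheaper exactly when $b(t-t_0)>0$. Call the cheaper one *preferred*.

We claim that every other cover costs at least $\tau/2$ more than the preferred one. The preferred cover costs $n\tau+O(1)$, so we need only consider covers with at most $n+O(1)$ members. Assign to each member the center of a star containing it. The vertices that are not centers form an independent set of size at least $n-O(1)$. For large $q$, this set lies on one side, so every vertex of the other side is a center.

Select one member for each vertex of that other side, and let $j$ be the number of remaining members. If $j=0$, the cover is pure. Otherwise, delete the remaining members and complete the selected ones to whole stars. This adds at most $j(q+1)$ edges, each changing the cost by $O(q^{-3})$. We reach a pure cover and save at least $j(\tau-O(q^{-2}))\ge\tau/2$. This proves the claim.

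### H.2 Assembly

For each interval $(t^-,t^+)$, take two switches, with thresholds $t^-$ and $t^+$. Choose the deleted vertices so that the first switch prefers its larger side for $t>t^-$, and the second prefers its larger side for $t<t^+$.

One of these larger sides consists of words and the other of documents. For every $t\in\Omega$, at least one of them is preferred. The two preferred covers together have $2n$ members inside the interval and $2n-1$ outside it.

A perfect matching of the plane leaves one unmatched vertex in each switch, on its larger side. Join the two unmatched vertices by a *link* edge. This creates no four-cycle, and the pair of switches now has a perfect matching.

Take the disjoint union of the $k$ pairs. Its total weight is $O(1/q)$. Add one isolated padding edge, whose word carries the remaining word weight and whose document has weight zero. Condition (2) holds; for the padding edge, we use $\tau\ge b$ and the fact that its word has weight less than one.

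Put a large value on the edges of the perfect matching and $1$ on the other edges. The pattern is then square and nonsingular, so

$$
H^*=\operatorname{rank}A=k(2n-1)+1.
$$

The preferred covers and the padding edge extend to a cover of the whole graph by adding each link to a star at one of its endpoints. This changes the cost by $O(q^{-3})$.

Conversely, an optimal cover has $O(q^2)$ members and contains the padding edge once. Remove the link edges from its members. Any member that becomes empty is dropped, which saves $\tau-O(q^{-3})$. The costs of the others change by $O(1/q)$ in total. What remains covers each switch separately.

By the claim in Section H.1, for large $q$ no member becomes empty, and each switch receives its preferred cover. Every optimal cover therefore has $H^*+f(t)$ members.

Every cover of this pattern comes from a factorization: its members lie in single rows or columns, so we can divide each entry equally among the members containing it. Apply Lemma 4 to each listed pair and each level set of $f$, with a common large $\omega$. (Its proof uses only that $a$ ranges over a compact set.) Lemma 3 finishes the proof. □

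## I Proofs of Corollaries 1 and 2

**Corollary 1.** If $\eta=1/2$, then $\rho=1$. Part 2 of Theorem 1 shows that the set contains $\alpha=1/2$. Part 1 and the lower bound on $\widehat H$ show that, along with any $\alpha'$, it contains every value between $1/2$ and $\alpha'$. Hence it is an interval.

If $\eta\ne1/2$, choose three increasing values of $\alpha$ on the same side of $1/2$ as $\eta$. Apply Theorem 4 with $f$ equal to $0,1,0$ at the corresponding values of $a/b$. □

**Corollary 2.** The ratio $a/b$ is $(\alpha-\frac12)/(\eta-\frac12)$ for VB and $(\alpha-1)/(\eta-1)$ for MAP. These numbers are positive, and they coincide only when $\alpha=\eta$. If they differ, apply Theorem 4 with $f$ equal to $i$ and $j$ at the two points.

If $\alpha=\eta$, every allocation satisfies

$$
\frac{P^{\rm VB}}{\eta-1/2}=\frac{P^{\rm MAP}}{\eta-1}+\frac{L-1}{2\eta-1}\sum_h\log(1+n_h). \tag{14}
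$$

By Lemmas 1 and 2,

$$
P^{\rm VB}(\hat x^{\rm VB})\le P^{\rm VB}(\hat x^{\rm MAP})+o_p(\log N),\qquad
P^{\rm MAP}(\hat x^{\rm MAP})\le P^{\rm MAP}(\hat x^{\rm VB})+o_p(\log N).
$$

Divide these inequalities by $\eta-\frac12$ and $\eta-1$, respectively, and add them. By (14), the result is $\widehat H^{\rm VB}\le\widehat H^{\rm MAP}+o_p(1)$. □
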